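# Optimal Autoregressive Mistake Bounds for Parities, Conjunctions, and Every Boolean Clone

Claude

*Autonomous unpublished manuscript*

**Abstract.** A next-token generator answers a prompt by extending it for $M$ steps and returning the last token. Doron-Arad, Mehalel and Mossel [DMM26a] bounded the number of mistakes needed to learn these answers online, either from the answers alone (End-to-End) or from entire trajectories (Chain-of-Thought). They asked whether standard classes admit sharper bounds, or separations between the two kinds of feedback.

We answer this question for every composition-closed class of Boolean functions applied to the last $d$ tokens, and every $M\le d^{\log d}$. Exactly four behaviors occur. When $M\ge d$, Chain-of-Thought feedback lowers the optimal mistake bound of parities from $\Theta(d)$ to $\Theta(\log d)$, and that of copying generators from $\Theta(\log d)$ to $\Theta(\log\log d)$. For monotone conjunctions and disjunctions, both bounds decrease with the generation length and equal $\Theta(d^2/M+\log d)$. The remaining classes require $2^{d-O(\log d)}$ mistakes under either feedback.

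For linear recurrences of order $d$ over the reals we obtain exact values. For every $d$ and $M$, the optimal mistake bound is $d$ with End-to-End feedback, and $\max\{d-M+1,\lfloor\log_2(d+1)\rfloor\}$ with Chain-of-Thought feedback. Along the way, we show that parities separate the two kinds of feedback exponentially in the statistical setting as well.

## 1 Introduction

A language model produces a long answer by applying one rule many times. A learner who watches the whole computation sees many applications of that rule, but the adversary chooses only the input to the first one. The later inputs are written by the rule itself. A long computation may therefore expose the rule, or it may erase the differences between rules. Which of these happens depends on the dynamics of the particular class.

Joshi et al. [JVB+25] introduced a statistical model for this kind of learning, and [DMM26a] developed its online version. For a class of generators of Littlestone dimension $L$, they proved a mistake bound of $L$ when trajectories are revealed, and of $O(L\log(LM))$ when only answers are revealed. They separated the two regimes using classes designed for the purpose. For the standard class they analyzed, linear thresholds on the last $d$ tokens, the optimal bound is $\Theta(d^2)$ regardless of the feedback and of $M$.

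Their Section 4 asks about other standard classes, starting with conjunctions and disjunctions.

> **How far can the general bounds be improved for standard classes, and does any such class need fewer mistakes when the chain of thought is revealed?**

We study this question for classes that are closed under composition. The answer of a generator from such a class is again computed by a member of the class. Hence neither mistake bound exceeds $L$, and the problem is to find how far below $L$ each one falls.

### 1.1 The autoregressive online learning model

We use the model of [DMM26a] for generators with a window of length $d$. A *generator* is a function $f:\Sigma^d\to\Sigma$, where $\Sigma=\{0,1\}$ unless we say otherwise. Short prompts are padded on the left with zeros, so we may assume that a *prompt* is a word $x=(y_{1-d},\dots,y_0)$. The generator extends it by
$$y_t=f(y_{t-d},\dots,y_{t-1}),\qquad t\ge1 .$$
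We call $(y_1,\dots,y_M)$ the *trace* and $y_M$ the *answer*. For a class $\mathcal F$ of generators, $\mathcal F^{\mathsf{e2e}-M}$ is the class of the induced prompt-to-answer maps.

An adversary fixes a target in $\mathcal F$. In each round it presents a prompt, and a deterministic learner predicts the answer. The learner is then shown the answer ($\mathsf{e2e}$-learning) or the trace ($\mathsf{CoT}$-learning). In both regimes, only a wrong answer counts as a mistake. We denote the optimal mistake bounds by $\mathsf E_M(\mathcal F)$ and $\mathsf C_M(\mathcal F)$, respectively.

Logarithms are in base $2$. Statements about the binary alphabet assume $d\ge3$. Throughout,
$$\Delta:=\max\{d-M,0\},\qquad \lambda:=\lceil\log(M+d)\rceil+2 .$$

## 2 Results

### 2.1 Background on clones

A *clone* is a set $\mathcal K$ of Boolean functions that contains the coordinate projections and is closed under composition. Its $d$-ary members form a class of generators $\mathcal K_d$. Every clone has exactly one of the following types.

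- It is *unary* if each of its functions depends on at most one variable.
- It is *conjunctive* if it is not unary, and its nonconstant functions are all monotone conjunctions or all monotone disjunctions.
- It is *affine* if it is not unary, and all its functions are affine over $\mathbb F_2$.
- It is *rich* otherwise.

### 2.2 The classification

Our main theorem, proved in Section 10, determines both mistake bounds from the type.

**Theorem 2.1.** *For every clone $\mathcal K$, every sufficiently large $d$, and every $1\le M\le d^{\log d}$, the following bounds hold with universal constants.*

| Type of $\mathcal K$ | $\mathsf E_M(\mathcal K_d)$ | $\mathsf C_M(\mathcal K_d)$ |
|---|---|---|
| unary | $\Theta(\log d)$ | $\Theta(\log(\Delta+\log d))$ |
| conjunctive | $\Theta(\min\{d,d^2/M\}+\log d)$ | $\Theta(\min\{d,d^2/M\}+\log d)$ |
| affine | $\Theta(d)$ | $\Theta(\Delta+\log d)$ |
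| rich | $2^{d-O(\log d)}$ | $2^{d-O(\log d)}$ |

*The conjunctive and rich rows hold for all $M$.*

For $M\ge d$, our estimates in the unary and affine rows give $\mathsf C_M=(1+o(1))\log\mathsf E_M$. These two rows do require some restriction on $M$, as Remark 7.6 shows. We now state the sharper results behind the table.

### 2.3 Results for linear recurrences

The results in this section are proved in Section 7. For a field $\mathbb F$, let $\mathrm{Rec}_d(\mathbb F)$ be the class of generators
$$y_t=w_1y_{t-1}+\dots+w_dy_{t-d},\qquad w\in\mathbb F^d,$$
over the alphabet $\mathbb F$. Over $\mathbb F_2$ these are the parities. Over $\mathbb R$ they are the classical noiseless autoregressive models. The class has Littlestone dimension $d$, so [DMM26a, Theorem 2.1] gives $\mathsf C_M\le d$.

**Theorem 2.2.** *For every field $\mathbb F$ and all $d,M$,*
$$d-M+1\ \le\ \mathsf C_M(\mathrm{Rec}_d(\mathbb F))\ \le\ \max\{d-M+1,\ \lfloor\log(d+1)\rfloor\}.$$
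*The upper bound is attained with $\mathrm{poly}(d,M)$ field operations per round, and it is an equality whenever $|\mathbb F|\ge M+d$. Moreover, $\mathsf C_M(\mathrm{Rec}_d(\mathbb F_2))\ge\log(d/\lambda)-2$.*

So each additional token saves exactly one mistake, until about $\log d$ mistakes remain. Without the trace there is almost no saving.

**Theorem 2.3.** *For all $d,M$, we have $\mathsf E_M(\mathrm{Rec}_d(\mathbb R))=d$, and*
$$d-2\lambda\ \le\ \mathrm{VC}\big(\mathrm{Rec}_d(\mathbb F_2)^{\mathsf{e2e}-M}\big)\ \le\ \mathsf E_M(\mathrm{Rec}_d(\mathbb F_2))\ \le\ d .$$

The separation carries over to independent samples.

**Corollary 2.4.** *Let $d$ be sufficiently large, $d\le M\le2^{\sqrt d}$, and $\varepsilon\le1/8$. The PAC sample complexity of learning the answers of $\mathrm{Rec}_d(\mathbb F_2)$ to error $\varepsilon$ with confidence $0.99$ is $\Theta(d/\varepsilon)$ with $\mathsf{e2e}$ supervision, and $\Theta((\log d)/\varepsilon)$ with $\mathsf{CoT}$ supervision.*

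To our knowledge, the largest statistical gap previously proved for a standard Boolean class is quadratic: $\Theta(d^2)$ against $\Theta(d)$ for linear thresholds [DMM26b]. That class has no online gap.

### 2.4 Results for conjunctions

The results in this section are proved in Section 8. Let $\mathrm{And}_d$ be the class of generators $y_t=\bigwedge_{s\in S}y_{t-s}$, where $\emptyset\ne S\subseteq[d]$.

**Theorem 2.5.** *For all $d,M$, both $\mathsf E_M(\mathrm{And}_d)$ and $\mathsf C_M(\mathrm{And}_d)$ are*
$$\Theta\big(\min\{d,\ d^2/M\}+\log d\big).$$

This decreasing rate lies outside the taxonomy of [DMM26a], which concerns non-decreasing rates. It also rules out an analogue, for $\mathrm{And}_d$, of their latch lemma, which preserves the difficulty of linear thresholds at every length. Allowing negations restores such a mechanism.

**Proposition 2.6.** *For the class of all conjunctions of literals on the last $d$ tokens, both mistake bounds are $\Theta(d)$ for every $M$.*

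Exchanging $0$ and $1$ gives the same results for disjunctions.

### 2.5 Results for copying generators

Let $\mathrm{Copy}_d$ be the class of generators $y_t=y_{t-s}$, where $s\in[d]$ is the *delay*. The following theorem is proved in Section 9.

**Theorem 2.7.** *For all $d,M$, we have $\lfloor\log(d/\lambda)\rfloor\le\mathsf E_M(\mathrm{Copy}_d)\le\log d$, and*
$$\max\{\log(\Delta+1),\ \log\log d-\log\log\lambda\}-1\ \le\ \mathsf C_M(\mathrm{Copy}_d)\ \le\ \log(\Delta+1)+\log\log d+2 .$$

### 2.6 The largest possible gap

At $M=d$, the ratio between the two bounds for parities is $\Theta(M/\log M)$. No binary class can do much better, as we show in Section 11.

**Proposition 2.8.** *Every binary class satisfies $\mathsf E_M\le3M\cdot\mathsf C_M$. For $M=d$, some class of parities has $\mathsf C_M\le1$ and $\mathsf E_M\ge M-O(\log M)$.*

## 3 Proof sketches of the main results

### 3.1 Proof sketch of Theorem 2.2: linear recurrences

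Suppose that $M\ge d$. A trace reveals a divisor of the target's characteristic polynomial, so the adversary would like to reveal one small factor at a time. The learner prevents this by predicting with the smallest extension of the known divisor that explains the prompt. Two small extensions cannot explain the same prompt and give different answers. Hence each mistake reveals more than half of the unknown degree.

For the lower bound, let $d+1=2^n$ and index $d+1$ suitable roots by the vertices of $\{0,1\}^n$. Each target omits one root. The $i$-th prompt can be explained using only the roots on either of the two facets in direction $i$. Its trace reveals which facet avoids the omitted root, and nothing more.

### 3.2 Proof sketch of Theorem 2.5: conjunctions

The answer is governed by the additive semigroup generated by $S$. If this semigroup has become periodic by time $M-d$, then only $\gcd S$ and $\max S$ matter. Otherwise $S$ yields a subset of a cyclic group whose iterated sumsets grow slowly. We show that there are only $\mathrm{poly}(d)\cdot2^{O(d^2/M)}$ such sets. A bound on their size alone would lose a logarithmic factor in the exponent, so we also use their additive structure.

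For the lower bound, the prompt contains a long run of ones with a single hole, which tests one element of $S$. The run shrinks by $2k$ every $d$ steps, in the same way for all targets. It must last $M/d$ such passes and fit in the window, which allows $k\approx d^2/M$ independent tests.

### 3.3 Proof sketch of Theorem 2.7: copying

When $M\ge d$, the delays that give the same trace form an arithmetic progression. By the Fine–Wilf theorem, two such progressions among $J$ candidates have sizes with product at most $J$. A mistake therefore replaces $J$ by $\sqrt J$, where ordinary halving gives only $J/2$.

## 4 Future work

**The exact binary bound.** Over $\mathbb F_2$, Theorem 2.2 leaves an additive gap of $\log\log(M+d)+O(1)$. Can it be closed for polynomial $M$?

**Efficient learning of conjunctions.** Our learner for Theorem 2.5 is the halving algorithm. We do not know whether its mistake bound is attainable in polynomial time for all $M$.

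**Classes that are not closed under composition.** Decision lists, bounded-depth decision trees and unions of intervals, also suggested in [DMM26a], are outside our classification.

## 5 Additional related work

**Autoregressive learning.** Unbounded statistical gaps between the two regimes are known for specially constructed classes [JVB+25, HMM26]. Li [Li26] determined the worst-case sample complexity of learning entire traces. Magen, Joshi and Vardi [MJV26] simulate general circuits by one autoregressive threshold, which gives a computational separation. Parities also appear in work where a designed chain of thought helps gradient descent learn a parity of the input [WLS23, KS25]. Here the parity is the generator, and the separation holds for learners with unlimited computation.

**Predicting recurrences.** The degree inequality in Lemma 7.1 is a version, relative to a known divisor, of the inequality behind the Berlekamp–Massey algorithm [Mas69]. Boyar [Boy89] and Krawczyk [Kra92] proved mistake bounds for predicting successive terms of a single congruential sequence. In our setting the adversary restarts the recurrence in every round.

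**Additive combinatorics.** Applying Kneser's theorem to the Frobenius problem, as we do in Section 8, is due to Erdős and Graham [EG72]. Counting sets by first placing them in a few small containers is also a standard strategy; see, for example, [GR04].

## 6 Technical preliminaries

### 6.1 Mistake bounds

By [Lit88], $\mathsf E_M(\mathcal F)$ is the Littlestone dimension of $\mathcal F^{\mathsf{e2e}-M}$ for binary $\mathcal F$. It lies between $\mathrm{VC}(\mathcal F^{\mathsf{e2e}-M})$ and $\log|\mathcal F^{\mathsf{e2e}-M}|$. Clearly $\mathsf C_M\le\mathsf E_M$, and neither bound increases when we pass to a subclass.

**Definition 6.1.** A class *cleanly shatters* prompts $x_1,\dots,x_n$ if there are traces $z_i^0,z_i^1$ with different last symbols such that, for every $\sigma\in\{0,1\}^n$, some generator has trace $z_i^{\sigma_i}$ on $x_i$ for all $i$.

**Lemma 6.2.**

1. *If $\mathcal F$ cleanly shatters $n$ prompts, then $\mathsf C_M(\mathcal F)\ge n$.*
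2. *$\mathsf C_M(\mathcal F\cup\mathcal G)\le\mathsf C_M(\mathcal F)+\mathsf C_M(\mathcal G)+1$.*
3. *If $\mathcal F$ consists of affine generators over $\mathbb F_2$ whose linear parts lie in $\mathcal G$, then $\mathsf C_M(\mathcal F)\le\mathsf C_M(\mathcal G)+1$.*

*Proof.* For the first item, present the prompts in order, and choose each $\sigma_i$ to contradict the prediction. For the second, run the learner for $\mathcal F$ until the feedback is inconsistent with $\mathcal F$, and then start the learner for $\mathcal G$.

For the third, let $(x^0,z^0)$ be the first prompt and its trace. If $x$ has trace $z$, then $x\oplus x^0$ has trace $z\oplus z^0$ under the linear part of the target. So from the second round on, we can use the learner for $\mathcal G$ on the shifted examples. ∎

### 6.2 Classical results

For subsets of an abelian group, $jA$ denotes the $j$-fold sumset $A+\dots+A$. We use the following facts.

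- **Post's classification** [Pos41]; see also [BCRV03]. Every affine clone contains $x\oplus y\oplus z$. Every rich clone contains $x\wedge(y\vee z)$, or $x\vee(y\wedge z)$, or the majority of three bits. Majority generates all monotone self-dual functions.
- **Kneser's theorem** [Nat96, Chapter 4]. If $A$ is finite and nonempty, and $H$ is the stabilizer of $\ell A$, then $|\ell A|\ge\ell|A+H|-(\ell-1)|H|$.
- **Ruzsa's triangle inequality** [TV06, Chapter 2]. Finite sets satisfy $|A|\,|B-C|\le|A+B|\,|A+C|$.
- **The Fine–Wilf theorem** [FW65]. Two sequences with periods $p$ and $q$ that agree in $p+q$ consecutive positions are equal.
- **Two counting estimates.** There are at least $2^k/(2k)$ irreducible polynomials of degree $k$ over $\mathbb F_2$ [Sho09]. Also, $\mathrm{lcm}(1,\dots,n)\ge2^{n-1}$ [Far09].

## 7 Linear recurrences

In this section we index sequences from zero. The prompt is $a_0,\dots,a_{d-1}$ and the answer is $a_N$, where $N:=M+d-1$. We identify a sequence $a$ with the linear functional on $\mathbb F[X]$ given by $a(X^i)=a_i$.

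For a monic polynomial $Q$, let $V_Q$ be the space of sequences that vanish on all multiples of $Q$. This is the dual of $\mathbb F[X]/(Q)$. So a member of $V_Q$ is determined by its first $\deg Q$ terms, which may be chosen freely. Taking annihilators of ideals gives
$$V_Q\cap V_{Q'}=V_{\gcd(Q,Q')},\qquad V_Q+V_{Q'}=V_{\mathrm{lcm}(Q,Q')} .$$

We identify a generator with its characteristic polynomial $P=X^d-\sum_sw_sX^{d-s}$, which is an arbitrary monic polynomial of degree $d$. It extends a prompt to the unique $a\in V_P$ that begins with that prompt. Its answer is $a(X^N\bmod P)$, a linear function of the prompt.

Let $\mathrm{Odd}_d\subseteq\mathrm{Rec}_d(\mathbb F_2)$ be the parities of an odd number of positions. These are the generators with $(X+1)\mid P$. We prove the binary lower bounds for this subclass, since Theorem 2.1 needs them in that form.

### 7.1 Upper bound with chain-of-thought supervision

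**Lemma 7.1.** *Let $\varphi(r):=\max\{r-M+1,\lfloor\log(r+1)\rfloor\}$. Then $\mathsf C_M(\mathrm{Rec}_d(\mathbb F))\le\varphi(d)$.*

*Proof.* The learner maintains a monic divisor $G$ of the target $P$, initially $G=1$. Put $r:=d-\deg G$. Say that a monic multiple $Q$ of $G$ *explains* a word if some member of $V_Q$ begins with that word.

Given a prompt $x$, the learner finds an explanation $Q$ of $x$ of least degree. It takes $\hat a\in V_Q$ beginning with $x$, and predicts $\hat a_N$. It updates only after mistakes. We describe the update, and show by induction on $r$ that at most $\varphi(r)$ further mistakes occur.

Suppose that the learner errs. Let $a\in V_P$ be the true sequence and $z$ its trace. The learner finds an explanation $G'$ of $xz$ of least degree, with $a'\in V_{G'}$ beginning with $xz$. Put $e:=\deg G'-\deg G$. Since $P$ explains $xz$, we have $e\le r$. Since $G'$ explains $x$, we have $\deg Q\le\deg G'$.

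The sequence $a'-\hat a$ lies in $V_{QG'/G}$, begins with $d$ zeros, and is nonzero at $N$. Therefore $d<\deg(QG'/G)\le\deg G+2e$, that is,
$$2e\ge r+1. \tag{1}$$
In particular, no mistake is possible when $r=0$. For $r\ge1$ there are two cases.

**Case 1: $e\le M$.** The sequence $a-a'$ lies in $V_{PG'/G}$ and begins with $d+M$ zeros. Since $\deg(PG'/G)=d+e\le d+M$, we get $a=a'$. Thus $\gcd(P,G')$ explains $xz$, and minimality gives $G'\mid P$.

The learner replaces $G$ by $G'$. By (1), the new value $r'=r-e$ satisfies $r'\le r-1$ and $r'+1\le(r+1)/2$. Hence $1+\varphi(r')\le\varphi(r)$.

**Case 2: $e>M$.** A candidate $GH$, with $H$ monic of degree $r$, agrees with the observed trace exactly when
$$a(X^tGH)=0\qquad(0\le t<M). \tag{2}$$
We claim that the $M$ linear forms $H\mapsto a(X^tGH)$ are independent on polynomials of degree less than $r$. Otherwise there is a monic $B$ of degree less than $M$ with $a(BGX^i)=0$ for all $i<r$. The sequence $(a(BGX^i))_{i\ge0}$ lies in $V_{P/G}$ and begins with $r$ zeros, so it vanishes. Then $BG$ explains $xz$, which contradicts $e>M$.

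So the solutions of (2) form an affine space of dimension $r-M$. From now on, the learner predicts with any member of this space that agrees with all subsequent traces. Each trace imposes affine constraints, so each mistake lowers the dimension. Including the present one, there are at most $r-M+1\le\varphi(r)$ mistakes. ∎

The explanations of a given degree are the solutions of a linear system. Hence this learner uses $\mathrm{poly}(d,M)$ field operations per round.

### 7.2 Lower bounds with chain-of-thought supervision

**Lemma 7.2.** *We have $\mathsf C_M(\mathrm{Rec}_d(\mathbb F))\ge d-M+1$ and $\mathsf C_M(\mathrm{Odd}_d)\ge d-M$.*

*Proof.* Assume $M\le d$, and set $w_s=0$ for $s<M$. Then all $M$ steps read only the prompt. In round $p=1,\dots,d-M+1$, present the prompt whose $p$-th symbol from the end is $1$ and whose other symbols are $0$. Its trace is $(w_p,\dots,w_{p+M-1})$. The last entry has not appeared before, so the adversary can choose it to contradict the prediction.

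For $\mathrm{Odd}_d$, stop one round earlier and use $w_d$ to make the number of ones odd. ∎

The logarithmic lower bound needs a recurrence of order slightly above $d$ whose $N$-th term is not determined by its first $d$ terms.

**Lemma 7.3.** *Let $\Pi$ be a finite set of monic irreducible polynomials of degree $k$, and let $j:=\lceil d/k\rceil$. Suppose that $|\Pi|\ge j+1$ and $k|\Pi|>N$. Then some product $R$ of $j+1$ distinct members of $\Pi$ satisfies $\deg(X^N\bmod R)\ge d$.*

*Proof.* Suppose that all these remainders have degree less than $d$. If two products share $j$ factors, their remainders are congruent modulo a polynomial of degree $jk\ge d$, so they are equal. Any two products are connected by exchanging one factor at a time. Hence they all have the same remainder $\rho$.

Now $X^N-\rho$ has degree $N$ and is divisible by every member of $\Pi$. This contradicts $k|\Pi|>N$. ∎

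**Lemma 7.4.** *If $|\mathbb F|\ge M+d$, then $\mathrm{Rec}_d(\mathbb F)$ cleanly shatters $\lfloor\log(d+1)\rfloor$ prompts. The class $\mathrm{Odd}_d$ cleanly shatters at least $\log(d/\lambda)-2$ prompts.*

*Proof.* We take $R$ from Lemma 7.3 and divide its factors into $2^n$ groups, with products $R_v$ for $v\in\{0,1\}^n$.

- If $|\mathbb F|\ge M+d$, let $\Pi$ consist of $M+d$ linear polynomials. Then $R$ has $d+1$ factors. Take $n=\lfloor\log(d+1)\rfloor$ and nonempty groups, so that $\deg(R/R_v)\le d$.
- For $\mathrm{Odd}_d$, we may assume $d\ge\lambda$. Let $\Pi$ consist of all irreducible polynomials of degree $k=\lambda$. Then $k|\Pi|\ge2(M+d)$, and so $|\Pi|>2d/k>j$. Take $n=\lfloor\log((j+1)/2)\rfloor\ge\log(d/\lambda)-2$ and groups of size at least two. Then $\deg(R/R_v)\le(j-1)k\le d-1$.

The remainder $X^N\bmod R$ has a nonzero coefficient at some $X^\ell$ with $d\le\ell<\deg R$. Let $c\in V_R$ have $c_\ell=1$ and all its other first $\deg R$ terms equal to zero. Then $c$ begins with $d$ zeros, and $c_N\ne0$.

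For $i\in[n]$ and $b\in\{0,1\}$, put
$$Q_i^b:=\prod_{v:\,v_i=b}R_v .$$
Since $\mathrm{lcm}(Q_i^0,Q_i^1)=R$, we can write $c=a^{i,0}-a^{i,1}$ with $a^{i,b}\in V_{Q_i^b}$. These two sequences begin with the same prompt $x_i$, and they differ at $N$.

Given $\sigma\in\{0,1\}^n$, let $\bar\sigma$ be its complement. Let $P_\sigma$ be $R/R_{\bar\sigma}$ times the power of $X-1$ that makes its degree $d$. For every $i$ we have $Q_i^{\sigma_i}\mid P_\sigma$, so $P_\sigma$ extends $x_i$ to $a^{i,\sigma_i}$. This is a clean shattering. In the second case the power of $X-1$ is positive, so $P_\sigma\in\mathrm{Odd}_d$. ∎

*Proof of Theorem 2.2.* Combine Lemmas 7.1, 7.2 and 7.4. ∎

### 7.3 End-to-end learning

Let $\mathcal I_d\subseteq\mathrm{Odd}_d$ consist of the generators $(X+1)Q$ with $Q$ irreducible of degree $d-1$.

**Lemma 7.5.** *We have $\mathrm{VC}(\mathcal I_d^{\mathsf{e2e}-M})\ge d-2\lambda$.*

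*Proof.* Assume $d>2\lambda$. View $H:=\{X^N\bmod P:P\in\mathcal I_d\}$ as a subset of $\mathbb F_2^d$. A remainder $\rho$ arises from at most $N/(d-1)$ choices of $Q$, since each of them divides $X^N-\rho$. There are at least $2^{d-2}/(d-1)$ choices in total. So $H$ has density at least $1/(4N)\ge2^{-\lambda}$.

We now use a quotient argument from the analysis of linear hashing [ADM+99]. Suppose that a subset of $\mathbb F_2^m$ has complement $B$ of density $\beta$. The average of $|B\cap(B+v)|$ over nonzero $v$ is
$$\frac{|B|(|B|-1)}{2^m-1}\le\beta^22^m .$$
So for some $v\ne0$, the image of the set in $\mathbb F_2^m/\langle v\rangle$ has a complement of density at most $\beta^2$.

Apply this step $t:=\lambda+\lceil\log d\rceil\le2\lambda$ times, starting from $H$. The final complement has density at most $(1-2^{-\lambda})^{2^t}\le e^{-d}<2^{-d}$, so it is empty. Thus some linear map sends $H$ onto $\mathbb F_2^{d-t}$. The answer of $P$ is the inner product of the prompt with $X^N\bmod P$, so the rows of this map are shattered prompts. ∎

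*Proof of Theorem 2.3.* The answer is linear in the prompt. A learner can therefore predict correctly on the span of the earlier prompts, and makes at most $d$ mistakes. The binary lower bound is Lemma 7.5.

Over $\mathbb R$, the map $P\mapsto X^N\bmod P$ is a polynomial map from $\mathbb R^d$ to $\mathbb R^d$. Its fibers are finite, because $X^N-\rho$ has finitely many monic divisors. Near a point where the Jacobian has its largest rank $s$, the constant rank theorem gives fibers of dimension $d-s$. Hence $s=d$, and the image contains an open box. The answers to the $d$ unit prompts can then be chosen independently from $d$ intervals, which forces $d$ mistakes. ∎

*Proof of Corollary 2.4.* A learner with mistake bound $K$ yields a PAC learner using $O((K+\log(1/\delta))/\varepsilon)$ examples [Lit89]. This conversion runs the learner as a black box, so it also applies when examples include traces. This gives both upper bounds.

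A shattered set of size $n\ge2$ forces $\Omega(n/\varepsilon)$ examples [EHKV89]. For the $\mathsf{e2e}$ bound, apply this to Lemma 7.5. For the $\mathsf{CoT}$ bound, apply it to the prompts and generators of Lemma 7.4, where each trace is determined by its prompt and answer. In both cases use $\lambda=O(\sqrt d)$. ∎

**Remark 7.6.** Let $\Lambda$ be a common multiple of the orders of $X$ modulo all binary polynomials of degree at most $d$ that are coprime to $X$. Every generator $P\ne X^d$ divides $X^{d-1}(X^\Lambda-1)$, so at $M=\Lambda$ its answer is the last bit of the prompt. Every generator divides $X^d(X^\Lambda-1)$, so its answers at $M=\Lambda+1$ and at $M=1$ agree. Hence
$$\mathsf E_\Lambda(\mathrm{Rec}_d(\mathbb F_2))=1,\qquad \mathsf E_{\Lambda+1}(\mathrm{Rec}_d(\mathbb F_2))=d .$$
Similarly, $\mathsf E_M(\mathrm{Copy}_d)=0$ when $d!$ divides $M$.

## 8 Conjunctions

### 8.1 Counting sets with slowly growing sumsets

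**Lemma 8.1.** *Let $m,h\ge1$ and $u:=\lceil2m/h\rceil$. There are at most $m\cdot2^{O(u)}$ sets $A\subseteq\mathbb Z_m$ that contain $0$, generate $\mathbb Z_m$, and satisfy $hA\ne\mathbb Z_m$.*

*Proof.* We first show that every such set satisfies
$$|jA|\le ju\qquad\text{for all }j\ge1. \tag{3}$$
This is trivial for $j>h$. For $j\le h$, put $B:=jA$ and $\ell:=\lfloor h/j\rfloor$. Since $\ell B\subseteq hA$, the stabilizer $H$ of $\ell B$ is a proper subgroup. The set $B$ contains $0$ and generates $\mathbb Z_m$, so $|B+H|\ge2|H|$. Kneser's theorem gives $m\ge(\ell+1)|B+H|/2$. Therefore $|B|\le2mj/h\le ju$.

We now specify $A$ in three steps.

**Step 1: a container of size $O(u^3)$.** Specify an element $a\in A$ of largest order. There are at most $m$ choices.

Fix $b\in A$. The $(2u+1)^2$ sums $ia+jb$ with $0\le i,j\le2u$ lie in $(4u)A$, which has at most $4u^2$ elements. Two of them coincide, so
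$$jb=ia\qquad\text{for some }(i,j)\ne(0,0)\text{ with }|i|\le2u,\ 0\le j\le2u .$$
If $j=0$, then $a$ has order at most $2u$, and hence so does $b$. We may then take $i=0$ and let $j$ be the order of $b$. So we may always assume $j\ge1$.

Each such equation has at most $2u$ solutions $b\in\mathbb Z_m$. Thus $A$ lies in a set of at most $2u(4u+1)2u\le20u^3$ elements that is determined by $a$.

**Step 2: a small subset that determines a better container.** Let $A_0\subseteq A$ be maximal subject to its two-element subsets having distinct sums. By (3), $\binom{|A_0|}2\le2u$, so $|A_0|\le2\sqrt u+1$. Given $a$, the number of choices for $A_0$ is at most
$$(20u^3+1)^{2\sqrt u+1}=2^{O(u)} .$$
By maximality, each $b\in A\setminus A_0$ satisfies $b+b_1=b_2+b_3$ for some $b_1,b_2,b_3\in A_0$. Hence $A\subseteq2A_0-A_0$.

**Step 3: the set itself.** Specify $v:=|A|\le u$. Ruzsa's inequality and (3) give
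$$|2A_0-A_0|\le|2A-A|\le\frac{|3A|\,|2A|}{|A|}\le\frac{6u^2}{v}.$$
The number of $v$-element subsets of this container is at most
$$\left(\frac{6eu^2}{v^2}\right)^v\le(6e)^ue^{2u},$$
where we used $(u/v)^v\le e^u$. Multiplying the numbers of choices proves the lemma. ∎

### 8.2 Upper bound

**Lemma 8.2.** *If $M\ge2d$, then $|\mathrm{And}_d^{\mathsf{e2e}-M}|\le d^3\cdot2^{O(1+d^2/M)}$.*

*Proof.* Let $\langle S\rangle$ be the set of nonnegative integer combinations of $S$. Unrolling the recurrence shows that the answer is the conjunction of the prompt bits $y_{-p}$ with $p$ in
$$D_S:=\{p\ge0:\ M+p-s\in\langle S\rangle\text{ for some }s\in S\text{ with }s>p\}.$$
Here $s-p$ is the last generated position on a path of dependencies from $M$ down to $-p$.

Write $g:=\gcd S$ and $\max S=gm$. Let $A$ be the image of $S/g$ in $\mathbb Z_m$. It contains $0$ and generates $\mathbb Z_m$, and the triple $(g,m,A)$ determines $S$. Put $h:=\lfloor M/d\rfloor-1\ge M/(3d)$.

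Suppose that $hA=\mathbb Z_m$. Then every residue modulo $m$ has a representative in $\langle S/g\rangle$ that is at most $hm$. Since $m\in S/g$, the set $\langle S\rangle$ contains all multiples of $g$ that are at least $ghm$. Moreover, $ghm\le M-d$. Taking $s=gm$, we find that $D_S$ contains
$$\{0\le p<gm:\ g\mid M+p\}.$$
The reverse inclusion always holds. So these sets $S$ yield at most $d^2$ different maps.

By Lemma 8.1, the number of remaining triples $(g,m,A)$ is at most $d^3\cdot2^{O(1+d/h)}$. ∎

### 8.3 Lower bounds

**Lemma 8.3.** *The class $\mathrm{And}_d$ cleanly shatters $k:=\lfloor d^2/(2M+6d)\rfloor$ prompts.*

*Proof.* Assume $k\ge1$, and let $I:=\{k,\dots,2k-1\}$. For $B\subseteq I$, consider the generator
$$y_t=\bigwedge_{b\in B\cup\{0,2k\}}y_{t-d+b}.$$

Write each position $t\in[1-d,M]$ as $t=M-jd+i$ with $0\le i<d$, and call $(j,i)$ its coordinates. Every $j$ that occurs satisfies $0\le j<M/d+2$, and hence
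$$2k(j+1)<d. \tag{4}$$
For $p\in I$, define the pattern
$$\omega_p(j,i)=1\iff i=0,\ \text{ or }\ k\le i\le2kj\text{ and }i\ne p .$$
Let the prompt $x_p$ follow this pattern.

We claim that, on $x_p$, the generated bit at $(j,i)$ equals $\omega_p(j,i)$ if $i\ne0$, and equals $1[p\notin B]$ if $i=0$. Position $M$ has $i=0$, so the claim proves the lemma.

We argue by induction on the position. The term $b=0$ reads position $(j+1,i)$. If $\omega_p(j+1,i)=0$, then the new bit and $\omega_p(j,i)$ are both zero. Otherwise $i\le2k(j+1)$. Applying (4) to $j+1$ gives $i+2k<d$, so the terms read the positions $(j+1,i+b)$. There are two cases.

- If $i\ne0$, then $i\ge k$ and $i\ne p$. For $b\ne0$ we have $i+b\ge2k>p$. So all terms equal $1$ exactly when $i+2k\le2k(j+1)$, that is, when $\omega_p(j,i)=1$.
- If $i=0$, the terms with $b\ne0$ all equal $1$ exactly when $p\notin B$. The term $b=0$ is either a prompt bit equal to $1$, or a generated bit equal to $1[p\notin B]$.

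This proves the claim. ∎

*Proof of Theorem 2.5.* The upper bound follows from $|\mathrm{And}_d|\le2^d$ when $M<2d$, and from Lemma 8.2 otherwise.

In view of Lemma 8.3, it remains to force $\lfloor\log d\rfloor$ mistakes. Consider the sets $S=[m]$ for $m\in[d]$, and the prompt whose only zero is $y_{-p}$. Its trace is all zeros if $m>p$, and all ones otherwise. So the adversary can run a binary search on $m$, contradicting the learner at each step. ∎

*Proof of Proposition 2.6.* There are at most $3^d+1$ conjunctions, which gives the upper bound.

For the lower bound, let $I:=\{s\in\mathbb N:1\le s<d/2\}$. For $S\subseteq I$, take
$$y_t=y_{t-d}\wedge\bigwedge_{s\in S}\neg y_{t-s}.$$
For $p\in I$, let $x_p$ have ones exactly at the two positions congruent to $M$ and $M-p$ modulo $d$. All other residues stay zero. Residue $M-p$ stays one, because $d-p\notin S$. Every generated bit at residue $M$ therefore equals $1[p\notin S]$. So the prompts $x_p$ are cleanly shattered. ∎

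## 9 Copying generators

### 9.1 Upper bound

**Lemma 9.1.** *The generators with delay at most $\min\{d,M\}$ can be $\mathsf{CoT}$-learned with at most $\log\log d+1$ mistakes.*

*Proof.* The learner maintains a progression $\{g,2g,\dots,Jg\}$ that contains the true delay. Initially $g=1$ and $J=\min\{d,M\}$.

Given a prompt, let $\pi_s$ be the two-sided sequence of period $s$ that agrees with its last $s$ bits. The trace of delay $s$ is $\pi_s$ on positions $1,\dots,M$. If $s<s'\le M$ give the same trace, then $\pi_s$ and $\pi_{s'}$ agree in $s+M\ge s+s'$ consecutive positions, so they are equal. Thus partitioning the progression by traces is the same as partitioning it by the sequences $\pi_s$.

Consider a part with sequence $\pi$, and let $a$ be the least positive period of $\pi$ that is divisible by $g$. Every member of the part is a multiple of $a$. Conversely, every multiple $s$ of $a$ up to the largest member satisfies $\pi_s=\pi$. So the part is a progression $\{a,2a,\dots,J_aa\}$.

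We claim that two parts with steps $a<b$ satisfy $J_aJ_b\le J$. This is clear if $J_b=1$. Otherwise $bJ_b\ge a+b$. The two sequences are different, but they agree on the last $\min\{aJ_a,bJ_b\}$ positions of the prompt. By Fine–Wilf, $aJ_a<a+b$. Hence $J_a\le b/g$, and $J_aJ_b\le bJ_b/g\le J$.

The learner predicts according to a largest part, and then keeps the part indicated by the trace. A mistake leaves at most $\sqrt J$ candidates, and is possible only if $J\ge2$. The bound follows. ∎

### 9.2 Lower bounds

**Lemma 9.2.** *Let $\Gamma\subseteq\{0,\dots,d-1\}$ have size $K\ge1$. Then some positive integer $b\le\lambda K$ divides none of the numbers $M+p$ with $p\in\Gamma$.*

*Proof.* Otherwise $2^{\lambda K-1}\le\mathrm{lcm}(1,\dots,\lambda K)\le\prod_{p\in\Gamma}(M+p)\le2^{(\lambda-2)K}$, which is false. ∎

**Lemma 9.3.** *We have $\mathsf C_M(\mathrm{Copy}_d)\ge\lfloor\log\log d-\log\log\lambda\rfloor$.*

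*Proof.* Let $J_n:=\lambda^{2^n-1}$, so that $J_0=1$ and $J_n=\lambda J_{n-1}^2$. We show by induction that if $J_ng\le d$ and the delays $g,2g,\dots,J_ng$ are all consistent with the feedback, then the adversary can force $n$ more mistakes. Taking $g=1$ then proves the lemma.

Let $n\ge1$ and $K:=J_{n-1}$. Apply Lemma 9.2 to $\Gamma=\{0\le p<gK:g\mid M+p\}$, and obtain $b\le\lambda K$. Present the prompt with
$$y_t=1\iff t\equiv M\pmod{gb}.$$
By the choice of $b$, its last $gK$ bits are zero. So the delays $g,2g,\dots,Kg$ all give the zero trace. The delays $gb,2gb,\dots,Kgb$ all continue the periodic pattern, and have answer $1$. They are among the consistent delays because $Kb\le J_n$.

The adversary contradicts the prediction, and continues with the corresponding progression of length $K$. ∎

*Proof of Theorem 2.7.* The bound $\mathsf E_M\le\log d$ follows from the size of the class. The answer of delay $s$ is $y_{-p}$, where $0\le p<s$ and $s\mid M+p$. Let $\Gamma$ be the set of these values $p$. Every $b\le d$ divides some $M+p$ with $p\in\Gamma$, so Lemma 9.2 gives $|\Gamma|>d/\lambda$. Finally, $|\Gamma|$ different coordinate projections shatter $\lfloor\log|\Gamma|\rfloor$ prompts.

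For the $\mathsf{CoT}$ upper bound, use Lemma 9.1 for the delays up to $M$, and halving for the other $\Delta$ delays. Combine them by Lemma 6.2(2).

Given Lemma 9.3, it remains to force $n:=\lfloor\log(\Delta+1)\rfloor$ mistakes when $M\le d$. The delays $M,\dots,d$ read only the prompt, and they include every residue modulo $2^n$. In round $i\in[n]$, present $y_t=\lfloor t/2^{i-1}\rfloor\bmod2$. The trace depends only on $s\bmod2^i$. The two residues that extend the known value of $s\bmod2^{i-1}$ give opposite answers, so the adversary can force a mistake. ∎

## 10 Rich clones and the classification

**Lemma 10.1.** *If $\mathcal K$ is rich, then for every $M$ the class $\mathcal K_d$ cleanly shatters $2^{d-O(\log d)}$ prompts.*

*Proof.* Assume $d\ge5$, and let $k:=\lceil d/2\rceil-1$. Write a window as $u=(u_1,\dots,u_d)$, with $u_1$ the oldest bit, and let $|u|$ be its number of ones. The generator $u\mapsto u_1$ rotates the window. Its answer is $u_\ell$, where $\ell\equiv M\pmod d$.

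Choose a set $U$ of words with $|u|=k$ and $u_1=u_\ell=1$, no two of which are rotations of each other. We can take $|U|\ge\binom{d-2}{k-2}/d=2^{d-O(\log d)}$. For $B\subseteq U$, define
$$f_B(u):=u_1\wedge1\big[\,|u|\ge k\text{ and }u\notin B\,\big].$$
On a prompt in $U\setminus B$, this generator rotates forever and answers $1$. On a prompt in $B$, it outputs $0$, the weight falls below $k$, and the whole trace is zero. So $U$ is cleanly shattered, and only windows of weight at most $k$ are visited.

It remains to find these generators in $\mathcal K$. We use the three cases of Post's classification.

Suppose that $\mathcal K$ contains $\tau(x,y,z)=x\wedge(y\vee z)$. Then it contains $x\wedge y=\tau(x,y,y)$. We also have $u_1\wedge(h\vee h')=\tau(u_1,u_1\wedge h,u_1\wedge h')$. By induction on monotone formulas, $\mathcal K$ contains $u_1\wedge h$ for every nonconstant monotone $h$. In particular, it contains $f_B$. The case of $x\vee(y\wedge z)$ follows by exchanging $0$ and $1$.

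Suppose that $\mathcal K$ contains majority. On words of weight at least $d-k$, change the value of $f_B(u)$ to $1-f_B(\bar u)$. This does not affect the traces above, since $k<d-k$. The new function is self-dual. It is monotone and at most $u_1$ below weight $d-k$, and it is monotone and at least $u_1$ from that weight on. So it is monotone, and belongs to $\mathcal K$. ∎

*Proof of Theorem 2.1.* In the stated range, $\lambda=O(\log^2d)$. We consider each type.

**Unary.** The class $\mathcal K_d$ contains $\mathrm{Copy}_d$ and has at most $2d+2$ members. They are affine, with linear parts in $\mathrm{Copy}_d\cup\{0\}$. Lemma 6.2 gives $\mathsf C_M(\mathcal K_d)\le\mathsf C_M(\mathrm{Copy}_d)+2$. Now apply Theorem 2.7.

**Conjunctive.** By symmetry, assume that the nonconstant members are conjunctions. Identifying variables gives $x\wedge y\in\mathcal K$. So $\mathcal K_d$ consists of $\mathrm{And}_d$ and at most two constants. Adding a function increases either mistake bound by at most one, and Theorem 2.5 applies.

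**Affine.** Since $\mathcal K$ contains $x\oplus y\oplus z$, we have $\mathrm{Odd}_d\subseteq\mathcal K_d$. Lemmas 7.2, 7.4 and 7.5 give the lower bounds. The upper bounds follow from $|\mathcal K_d|\le2^{d+1}$, and from Lemmas 7.1 and 6.2(3).

**Rich.** Lemma 10.1 gives the lower bound. Memorizing the answers gives the upper bound $2^d$. ∎

## 11 The largest possible gap

*Proof of Proposition 2.8.* For the first statement we use the weighted-copies technique of Auer and Long [AL99]. Start with one copy of an optimal $\mathsf{CoT}$-learner, of weight $1$, and predict by the weighted majority of the copies.

After a mistake, replace each copy that erred by $2^{M-1}$ copies, one for each trace that ends in the correct answer. Feed each new copy the prompt and its guessed trace, and give it $2^{-M}$ times the old weight. Copies receive no other examples. A copy with an unrealizable history may predict arbitrarily.

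Each mistake multiplies the total weight by at most $3/4$. Some copy has received only true traces, and it erred on every example it received. Its weight is therefore at least $2^{-M\mathsf C_M}$. So the number of mistakes is at most $M\mathsf C_M/\log(4/3)\le3M\mathsf C_M$.

For the second statement take $\mathcal I_d$ with $M=d$. Lemma 7.5 gives the bound on $\mathsf E_M$. All members extend a constant prompt to the same constant sequence. Suppose that two different members $P,P'$ give the same trace on some prompt. The difference of their sequences lies in $V_{PP'}$ and begins with $2d$ zeros, so the sequences are equal. They then lie in $V_{\gcd(P,P')}=V_{X+1}$, and the prompt is constant. Hence the first nonconstant prompt identifies the target, and $\mathsf C_M(\mathcal I_d)\le1$. ∎
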